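# Time-Decayed Regret in Partially Observable Change Detection: A Random Window Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the main theorem of Zhang and Hoi (2019), a regret bound for a bandit rule that selects sensors for change detection. The bound is false as stated, so it has no proof at full strength. We give a short proof of a corrected theorem that keeps the algorithm and the parameter range, slightly improves the leading term, and replaces the additive term by a constant depending only on the number of sensors. The proof rests on two observations: (i) a discounted sum is an average of ordinary sums over a random window, and (ii) the regret charged to a sensor is controlled by its last charge. We recover the original inequality exactly for every instance once the forgetting rate is small enough. A counterexample shows that, in general, the additive constant must grow faster than any polynomial in the number of sensors.

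## Introduction

A monitoring system often has more sensors than it can read at once. For this setting, Zhang and Hoi (2019) proposed reading $m$ of $p$ correlated Gaussian sensors per epoch, chosen by an upper confidence bound (UCB) on a quadratic reward. Their Theorem 1 bounds the time-decayed regret of this rule.

Their argument has two gaps that affect the conclusion. First, it assigns to an integer threshold a real value that can be far below one. Second, it applies a fixed-design Gaussian tail bound to an estimate built from adaptively chosen observations. The first gap is minor. The second conceals a real failure, because selection bias in some sensors can pass to a correlated sensor and make the algorithm abandon it.

Our contributions are as follows: (i) we prove the corrected bound from two elementary lemmas; (ii) we give conditions under which the original bound holds with its exact constants; (iii) we disprove the unrestricted statement, and show that neither a constant factor nor an additive term polynomial in $p$ repairs it. The counterexamples are not used in the proof of the upper bound.

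## Related Work

The closest work is Zhang and Hoi (2019), and we know of no other proof or correction of their bound. Later methods, such as those of Xu et al. (2024) and Liu et al. (2026), use different estimators and sampling rules. We use the optimism argument of Auer, Cesa-Bianchi, and Fischer (2002). Charging a suboptimal set to one of its members follows Gai, Krishnamachari, and Jain (2010), and Zhang and Hoi adapted that device to discounted counts.

Garivier and Moulines (2008) analyzed discounted UCB using geometric blocks, which we also use. Russac, Vernade, and Cappé (2019) treated discounted least squares with a dimension-dependent confidence radius. Wu (2026) showed that their inequality holds at fixed times but not uniformly in time. Khamaru et al. (2021) and Lin et al. (2023) showed that adaptivity can inflate the error of a single coordinate by a factor growing with the dimension. Our second counterexample produces such an effect with the Zhang–Hoi rule itself.

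Two further ingredients are standard: viewing a discount as a geometric horizon (Puterman 1994), and listing each arm's observations as an independent sequence (Lattimore and Szepesvári 2020). Our proof differs from the original in three ways: (i) one chain of inequalities replaces its three events and threshold cases; (ii) a last-charge estimate replaces its recursively updated counters; (iii) one comparison with Gaussian random walks handles discounting, correlation and adaptivity together.

## Problem Formulation

The change occurs at the first epoch and sampling is not stopped. Thus $X(t)=\mu+\epsilon(t)\in\mathbb R^p$, with independent noises $\epsilon(t)\sim N(0,\Sigma)$. As in the original proof, $\Sigma$ is known, positive definite and normalized to have unit diagonal. At epoch $t$ we observe the coordinates in a set $Z(t)$ of size $m<p$.

For such a set $Z$, write $\Phi_Z=\Sigma_Z^{-1}=(\phi_{ijZ})$, and let $P_Z$ be $\Phi_Z$ padded with zeros to size $p\times p$. The reward is $r_Z(\mu)=\mu'P_Z\mu$. Fix an optimal set $Z^\star$, and put $\Delta_Z=r_{Z^\star}(\mu)-r_Z(\mu)$. We assume $\Delta_{\max}=\max_Z\Delta_Z>0$, since otherwise there is no regret.

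For $\lambda\in(0,0.1]$, define

$$\beta=1-\lambda,\qquad W_n=\sum_{t=1}^n\beta^{n-t}=\frac{1-\beta^n}{\lambda},\qquad \gamma_n=2\log\frac{W_n}{\lambda}.$$

The weighted posterior has covariance and mean

$$V_t=\Big(\sum_{s\le t}\beta^{t-s}P_{Z(s)}\Big)^{-1},\qquad \hat\mu_t=V_t\sum_{s\le t}\beta^{t-s}P_{Z(s)}X(s).\tag{1}$$

These follow from Zhang and Hoi's definition of the posterior; their printed recursion for the mean omits a factor $V_{t-1}^{-1}$. Put

$$\delta_t=\hat\mu_t-\mu,\qquad v_{ti}=(V_t)_{ii},\qquad b_{ti}=\sqrt{\gamma_tv_{ti}},$$

$$D_Z(x,y)=\sum_{i,j\in Z}|\phi_{ijZ}|\,(2|x_i|+|y_i|)\,|y_j|.$$

**Algorithm 1 (Zhang and Hoi).** During the first $n_0=\lceil p/m\rceil$ epochs, cover all sensors in any order, observing at least one new sensor per epoch. For $t\ge n_0$, choose $Z(t+1)$ to maximize

$$U_t(Z)=r_Z(\hat\mu_t)+D_Z(\hat\mu_t,b_t).$$

The time-decayed regret is $R_n=\mathbb E\sum_{t\le n}\beta^{n-t}\Delta_{Z(t)}$. Written entrywise, the constant in the original theorem is

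$$K=\max_{Z:\Delta_Z>0}\frac1{\Delta_Z}\sum_{i,j\in Z}|\phi_{ijZ}|\,(4|\mu_i|+2).$$

Optimal sets are excluded because they would make $K$ infinite. With $q=1$ for $K\le1$ and $q=2$ otherwise, that theorem asserts

$$R_n\le\big[K^q\gamma_n+2m\lambda W_n\big]\,p\Delta_{\max}.\tag{2}$$

## Our Method

The analysis uses one random variable per sensor,

$$\xi_{ni}=\max_{n_0\le t\le n}\beta^{n-t}\,\frac{\delta_{ti}^2}{v_{ti}},$$

with $\xi_{ni}=0$ for $n<n_0$. We first bound $\xi_{ni}$, and then bound the regret in terms of it.

### Estimation Error by Random Windows

Let $G_j$ be a random walk with independent $N(0,1)$ steps, and let $H_l=\max_{1\le j\le l}G_j^2/j$. We use the standard Gaussian tail and maximal inequalities: for $x\ge0$ and $u\ge1$,

$$\mathbb P(G_1^2>x)\le e^{-x/2},\qquad \mathbb P\Big(\max_{j\le u}G_j^2>x\Big)\le2e^{-x/(2u)}.\tag{3}$$

Let $L\in\{1,\dots,n\}$ be an independent window length with $\mathbb P(L>j)=\beta^j$ for $0\le j<n$. Then $\mathbb EL=W_n$.

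**Lemma 1.** *For every nonnegative, nondecreasing convex function $\psi$,*

$$\mathbb E\psi(\xi_{ni})\le\mathbb E\psi\big(H_L^{(1)}+\dots+H_L^{(d)}\big),$$

*where the $H^{(j)}$ are independent copies of the process $H$ and $d=m\binom pm$. If $\Sigma=I$, one may take $d=1$.*

**Proof.** The whitened noise $g_s=\Phi_{Z(s)}^{1/2}\,\epsilon(s)_{Z(s)}$ is standard Gaussian given the past. Fix $n_0\le t\le n$ and put $y_Z=\Phi_Z^{1/2}(\delta_t)_Z$. By (1),

$$\delta_t'V_t^{-1}\delta_t=\sum_{s\le t}\beta^{t-s}\|y_{Z(s)}\|^2=\sum_{s\le t}\beta^{t-s}y_{Z(s)}'g_s.$$

Cauchy–Schwarz and the identity $\beta^{n-s}=\mathbb P(s>n-L)$ now give

$$\beta^{n-t}\frac{\delta_{ti}^2}{v_{ti}}\le\beta^{n-t}\delta_t'V_t^{-1}\delta_t=\sum_{l=1}^n\mathbb P(L=l)\sum_{n-l<s\le t}\big(2y_{Z(s)}'g_s-\|y_{Z(s)}\|^2\big).\tag{4}$$

Fix $l$. For each set $Z$ and each of its $m$ coordinates, form a walk by adding that coordinate of $g_s$ over the first $l$ plays of $Z$ after epoch $n-l$. To complete the walks, append after epoch $n$ a further $l$ plays of every set, with fresh noise.

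These are $d$ independent standard Gaussian walks. Indeed, a linear combination of their steps with a fixed coefficient vector $\theta$ has the form $\sum_s\theta_s'g_s$, where $\theta_s$ is predictable and $\sum_s\|\theta_s\|^2=\|\theta\|^2$. Successive conditioning gives $\mathbb E\exp\sum_s(\theta_s'g_s-\|\theta_s\|^2/2)=1$. The steps therefore have joint moment generating function $e^{\|\theta\|^2/2}$.

Each walk contributes to the inner sum in (4) either zero or a quantity $2yG_j-jy^2\le G_j^2/j$, with $1\le j\le l$. So that sum is at most a variable $S_l$ which does not depend on $t$ and is distributed as $H_l^{(1)}+\dots+H_l^{(d)}$. Hence $\xi_{ni}\le\sum_l\mathbb P(L=l)S_l$, and Jensen's inequality gives the claim.

If $\Sigma=I$, start instead from

$$\frac{\delta_{ti}^2}{v_{ti}}=\sum_{s\le t:\ i\in Z(s)}\beta^{t-s}\big(2\delta_{ti}\epsilon_i(s)-\delta_{ti}^2\big),$$

and use the single walk formed by the observed noises of sensor $i$. ∎

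### Regret of Adaptive Sampling by Last Charges

**Lemma 2.** *With $\kappa=\max(K/2,K^2/4)$,*

$$\frac{R_n}{\Delta_{\max}}\le p+\kappa\sum_{i=1}^p\Big(\sqrt{\gamma_n}+\sqrt{\mathbb E\xi_{ni}}\Big)^2+\sum_{t<n}\beta^{n-1-t}\sum_{i\in Z^\star}\mathbb P(\xi_{ti}>\gamma_t).\tag{5}$$

**Proof.** Call $t\ge n_0$ *good* if $|\delta_{ti}|\le b_{ti}$ for all $i\in Z^\star$. The last term of (5) covers every epoch $t+1$ for which $t\ge n_0$ is not good.

Expanding the quadratic gives $|r_Z(x+y)-r_Z(x)|\le D_Z(x,y)$. So if $t$ is good and $Z=Z(t+1)$,

$$\begin{aligned}r_{Z^\star}(\mu)\le U_t(Z^\star)\le U_t(Z)&\le r_Z(\mu)+D_Z(\mu,\delta_t)+D_Z(\mu+\delta_t,b_t)\\&\le r_Z(\mu)+D_Z(\mu,|\delta_t|+b_t).\end{aligned}$$

With $x=\max_{i\in Z}(|\delta_{ti}|+b_{ti})$, it follows that $\Delta_Z\le\frac K2\Delta_Z\max(x,x^2)$. If $Z$ is suboptimal, this forces $\kappa x^2\ge1$, and we charge epoch $t+1$ to a sensor attaining $x$. We charge each initialization epoch to a sensor first observed in it.

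Let $N_{ti}=\sum_{s\le t}\beta^{t-s}\mathbf 1\{i\in Z(s)\}$. Since $\Sigma_{ii}=1$, Cauchy–Schwarz gives $y'P_Zy\ge y_i^2$ for $i\in Z$. Thus $y'V_t^{-1}y\ge N_{ti}y_i^2$, and taking $y$ to be the $i$th column of $V_t$ yields $N_{ti}\le1/v_{ti}$.

Let $t+1\le n$ be the last epoch charged to sensor $i$, if there is one. Every epoch charged to $i$ observes $i$, so their total weight at time $n$ is at most $1+\beta^{n-t}N_{ti}$. If $t+1$ is an initialization epoch, then $N_{ti}=0$. Otherwise,

$$\beta^{n-t}N_{ti}\le\kappa\,\beta^{n-t}\frac{(|\delta_{ti}|+b_{ti})^2}{v_{ti}}\le\kappa\big(\sqrt{\xi_{ni}}+\sqrt{\gamma_n}\big)^2.$$

Sum over $i$, take expectations, and use $\mathbb E\sqrt{\xi_{ni}}\le\sqrt{\mathbb E\xi_{ni}}$. ∎

**Theorem 1.** *(i) There are constants $C_p$ and $\lambda_p>0$, depending only on $p$, such that for all $m,\Sigma,\mu,\lambda,n$,*

$$R_n\le\big[\tfrac34K^q\gamma_n+C_p\big]\,p\Delta_{\max},\tag{6}$$

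*and $C_p$ may be replaced by $3/2$ whenever $\lambda\le\lambda_p$.*

*(ii) If $\Sigma=I$, then for all $m,\mu,\lambda,n$,*

$$R_n\le\big[\max(2K,K^2)\,\gamma_n+2m\lambda W_n+1-K\big]\,p\Delta_{\max}.$$

**Proof.** (i) Cover $[1,l]$ by at most $1+5\log l$ intervals of the form $[u,5u/4)$. By (3), $\mathbb P(H_l>x)\le2(1+5\log l)e^{-2x/5}$. Integrating gives $\mathbb Ee^{H_l/3}\le11+50\log l$. By Lemma 1, for each $\alpha\in(0,1)$,

$$\mathbb Ee^{\xi_{ni}/3}\le\mathbb E(11+50\log L)^d\le C(p,\alpha)\,\mathbb EL^\alpha\le C(p,\alpha)\,\lambda^{-\alpha}.$$

Thus $\mathbb Ee^{\xi_{ni}/3}\le\lambda^{-o(1)}$ as $\lambda\to0$, uniformly in everything except $p$. Since $\gamma_n\ge2\log(1/\lambda)$, the inequalities of Jensen and Markov give

$$\mathbb E\xi_{ni}=o(\gamma_n),\qquad \mathbb P(\xi_{ti}>\gamma_t)\le\lambda^{-o(1)}(\lambda/W_t)^{2/3}.$$

As $\kappa\le K^q/2$, the middle term of (5) is at most $(\frac12+o(1))\,pK^q\gamma_n$. As $W_t\ge\frac12\min(t,1/\lambda)$, the last term is at most

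$$2m\lambda^{2/3-o(1)}\Big(\sum_{t\le1/\lambda}t^{-2/3}+\lambda^{2/3}W_n\Big)\le8m\lambda^{1/3-o(1)}=o(1).$$

This proves (6) with constant $3/2$ for all $\lambda$ up to some $\lambda_p$. For larger $\lambda$ we have $R_n\le W_n\Delta_{\max}\le\Delta_{\max}/\lambda_p$. So $C_p=\max\{3/2,\,1/(p\lambda_p)\}$ works for every $\lambda$.

(ii) Apply Lemma 1 with $\psi(x)=(x-\gamma_n+2)_+$, and bound the maximum over the window by a sum. Since $\gamma_n>2$, (3) gives

$$\mathbb E\psi(\xi_{ni})\le\mathbb EL\cdot\mathbb E\psi(G_1^2)\le2W_ne^{1-\gamma_n/2}=2e\lambda<1.$$

Hence $\mathbb E\xi_{ni}\le\gamma_n-1$ and $\mathbb P(\xi_{ni}>\gamma_n)\le e\lambda$ for every $n$. The right side of (5) is then at most $p+p\kappa(4\gamma_n-2)+em\lambda W_n$. Finally, $4\kappa=\max(2K,K^2)$, $2\kappa\ge K$ and $e\le2p$. ∎

**Corollary 1.** *The original bound (2) holds for every $n$ in each of the following cases:*

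- *(a) $\lambda\le\min(\lambda_p,e^{-3/K})$;*
- *(b) $\Sigma=I$ and $K\ge2$;*
- *(c) $\lambda\ge1/(2mp)$.*

**Proof.** In case (a), $K^q\gamma_n\ge6$, so $\frac14K^q\gamma_n$ absorbs the constant $3/2$. Case (b) follows from Theorem 1(ii). Case (c) follows from $R_n\le W_n\Delta_{\max}$. ∎

Since $\gamma_n\le4\log(1/\lambda)$, Theorem 1(i) also gives the limiting bound of Zhang and Hoi for small $\lambda$, with no condition on $K$.

**Corollary 2.** *If $\lambda\le\lambda_p$, then $\sup_nR_n\le[4K^q\log(1/\lambda)+2m]\,p\Delta_{\max}$.*

## Counterexample Studies

### Two Independent Sensors

Take $p=2$, $m=1$, $\Sigma=I$, $\mu=(20,0)$, $\lambda=0.1$ and $n=2$. Initialization reads the suboptimal sensor once, so $R_2\ge0.9\,\Delta_{\max}$. Here $K=0.005$, $W_2=1.9$ and $\gamma_2=2\log19<6$. The right side of (2) is therefore less than $2(0.03+0.38)\Delta_{\max}=0.82\,\Delta_{\max}$, and (2) is false.

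### Many Correlated Sensors

Paying for initialization does not repair (2).

**Theorem 2.** *Fix an integer $a\ge1$. For every sufficiently large even $p$, with $m=2$, there are $\Sigma,\mu,\lambda,n$ and an initialization order such that*

$$K\le1,\qquad\gamma_n\le5\log^2p,\qquad R_n\ge p^{a+1}\Delta_{\max}.$$

*In particular, $C_p$ in (6) cannot be bounded by a polynomial, even if $3/4$ is replaced by any other constant.*

The construction has a *hub* sensor that belongs to the optimal pair and is negatively correlated with many *leaves*. The algorithm pairs the hub with leaves whose first readings were unusually high. This pulls the estimate of the hub down until the hub is abandoned.

**Proof.** *The instance.* Write $p=2k+4$ and set

$$\sigma=\sqrt{2\log k},\quad h=\sigma^2,\quad M=h^2,\quad J=\lceil h^2\rceil,\quad c=\sqrt2(h+\sigma),$$

$$\lambda=e^{-h^2/2},\qquad n=k^{a+2}.$$

Limits are taken as $k\to\infty$, and implied constants depend only on $a$. Note that $\lambda$ is smaller than every fixed power of $1/k$, and that $\sqrt{\gamma_t}=h+O(1)$ for $t\le n$. The latter gives the bound on $\gamma_n$.

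The sensors are the hub $0$, two sensors $1$ and $2$, $k$ leaves, and $k+1$ dummies. The nonzero means are

$$\mu_0=M+\sigma/10,\qquad\mu_1=M,\qquad\mu_2=M+c-\sigma/10.$$

Leaf $j$ has noise $\epsilon_j=(\eta_j-\epsilon_0)/\sqrt2$. The $\eta_j$ and the noises of all non-leaves are independent standard Gaussians. Thus $\Sigma$ is positive definite with unit diagonal, all $|\phi_{ijZ}|\le2$, and for a leaf $j$,

$$r_{\{0,j\}}(x)=x_0^2+(x_0+\sqrt2x_j)^2.$$

The unique optimal pair is $\{0,2\}$. Every other pair has gap at least $M\sigma/5$, and $\Delta_{\max}\le3M^2$. Hence $K=O(1/\sigma)$.

Initialize by playing $\{1,2\}$ and by pairing the hub and each leaf with its own dummy. The initial leaf readings $Y_j$ come from different epochs, so they are independent $N(0,1)$ variables.

*A likely event.* With probability tending to one, all of the following hold.

1. Every $|Y_j|\le\sigma$, and more than $J$ leaves have $Y_j\ge\sigma-1$.
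2. The hub's initial noise, and the values $\epsilon_0,\eta_j$ in the first $J$ hub–leaf plays, are at most $\sqrt\sigma$ in absolute value.
3. All running averages of the observed noises of sensors $1$ and $2$ are at most $\sqrt\sigma$ in absolute value.
4. Every $|\epsilon_i(t)|\le h$ for $t\le n$.

For item 1, the expected number of leaves with $|Y_j|>\sigma$ is $O(1/\sigma)$. The number with $Y_j\ge\sigma-1$ is binomial with mean of order $e^\sigma/\sigma\gg J$. Items 2 and 4 fail with probabilities at most $(2J+1)e^{-\sigma/2}$ and $pn\lambda$. Item 3 follows because $\sup_j|G_j|/j$ is almost surely finite. We work on this event.

If all weights in (1) are replaced by one, initialization alone contributes the identity matrix to $V_t^{-1}$. By item 4, the replacement therefore changes $\delta_t$ and $b_t$ by at most $\lambda k^{O(1)}=o(1)$. We compute with unit weights below and absorb this difference in the error terms.

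*The induction.* We claim that after initialization, up to epoch $n$, the algorithm plays only $\{1,2\}$ and at most $J$ hub–leaf pairs. Each of the latter is played once and has $Y_j\ge\sigma-\sqrt\sigma$. Suppose this holds through epoch $t<n$, with $l\le J$ leaves used.

The estimation errors of the hub and the used leaves minimize

$$\sum(x_0-\epsilon_0)^2+\sum_{j\text{ used}}\big[(x_j-Y_j)^2+(x_0+\sqrt2x_j-\eta_j)^2\big],$$

where the first sum runs over the hub's $l+1$ readings. Each bracket equals

$$\tfrac13\big(3x_j+\sqrt2x_0-Y_j-\sqrt2\eta_j\big)^2+\tfrac13\big(x_0+\sqrt2Y_j-\eta_j\big)^2.$$

Consequently,

$$v_{t0}=\frac3{3+4l},\qquad\delta_{t0}=-\frac{\sqrt2\,l}{3+4l}\,\sigma+O(\sqrt\sigma).\tag{7}$$

A used leaf has $\delta_{tj}=O(\sigma)$ and $v_{tj}=\frac13+\frac29v_{t0}\le\frac59$. An unused leaf has $\delta_{tj}=Y_j$ and $v_{tj}=1$. Sensors $1$ and $2$ have errors $O(\sqrt\sigma)$ and a common radius $b=b_{t1}=b_{t2}$.

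Put $w_i=\hat\mu_{ti}+b_{ti}-M$ for $i=0,1,2$, and $w_j=\hat\mu_{tj}+b_{tj}$ for a leaf $j$. All of these are $O(h)$. Expanding the index, the score $F(Z)=U_t(Z)/(2M)-M$ satisfies

$$F(\{i,i'\})=w_i+w_{i'}+O(1),\qquad F(\{0,j\})=2w_0+\sqrt2w_j+O(1),$$

for distinct $i,i'\in\{0,1,2\}$ and leaves $j$. Every other pair scores at most $-M/2+O(h)$ and cannot be chosen.

Used leaves have $w_j\le3h/4+O(\sigma)$, while unused leaves have $w_j=h+Y_j+O(1)$. By item 1, any best hub–leaf pair therefore has an unused leaf with $Y_j\ge\sigma-O(1)\ge\sigma-\sqrt\sigma$. With $z=w_0-b$, the remaining candidates score as follows, up to $O(\sqrt\sigma)$.

| Pair $Z$ | best $\{0,j\}$ | $\{1,2\}$ | $\{0,2\}$ | $\{0,1\}$ |
|---|---|---|---|---|
| $F(Z)-2b-c$ | $2z$ | $-\sigma/10$ | $z-\sigma/10$ | $z-c$ |

The average of the first two entries exceeds each of the last two by at least $\sigma/20$. So one of the first two pairs is chosen. If $l=J$, then (7) gives $b_{t0}=O(1)$ and

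$$z\le w_0=\big(\tfrac1{10}-\tfrac{\sqrt2}4\big)\sigma+O(\sqrt\sigma)<-\sigma/5,$$

so $\{1,2\}$ is chosen. This completes the induction.

With probability tending to one, the optimal pair is thus never played up to epoch $n$. For large $k$,

$$R_n\ge(1-o(1))\,\frac{nM\sigma}5\ge\frac nM\,\Delta_{\max}\ge p^{a+1}\Delta_{\max}.\qquad∎$$

## Conclusions

The regret bound of Zhang and Hoi fails as stated, but its leading term is valid for all parameters once the additive term is corrected. A random window and a last-charge estimate suffice to prove this, and they recover the exact original bound in the cases of Corollary 1. Two quantitative questions remain: (i) our threshold $\lambda_p$ is very small, and we show only that the best $C_p$ is finite and not polynomially bounded; (ii) for independent sensors with $K<2$, the leading term in Theorem 1(ii) exceeds the original by a factor of up to two, which may be avoidable.

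## References

Auer, P.; Cesa-Bianchi, N.; and Fischer, P. 2002. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47:235–256.

Gai, Y.; Krishnamachari, B.; and Jain, R. 2010. Combinatorial network optimization with unknown variables: Multi-armed bandits with linear rewards. arXiv:1011.4748.

Garivier, A., and Moulines, E. 2008. On upper-confidence bound policies for non-stationary bandit problems. arXiv:0805.3415.

Khamaru, K.; Deshpande, Y.; Lattimore, T.; Mackey, L.; and Wainwright, M. J. 2021. Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

Lattimore, T., and Szepesvári, C. 2020. *Bandit Algorithms*. Cambridge University Press.

Lin, L.; Ying, M.; Ghosh, S.; Khamaru, K.; and Zhang, C.-H. 2023. Statistical limits of adaptive linear models: Low-dimensional estimation and inference. arXiv:2310.00532.

Liu, P.; Guo, J.; Wang, Z.; Zhang, X.; and Chen, N. 2026. FAST: Functional adaptive sensing and testing for quickest change detection. arXiv:2611.22581.

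Puterman, M. L. 1994. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

Russac, Y.; Vernade, C.; and Cappé, O. 2019. Weighted linear bandits for non-stationary environments. In *Advances in Neural Information Processing Systems*.

Wu, Y.-S. 2026. Time-uniform self-normalized concentration for discounted least squares: Limits and corrections. arXiv:2608.19643.

Xu, H.; Xian, X.; Zhang, C.; and Liu, K. 2024. Partially-observable sequential change-point detection for autocorrelated data via upper confidence region. arXiv:2404.00220.

Zhang, C., and Hoi, S. C. H. 2019. Partially observable multi-sensor sequential change detection: A combinatorial multi-armed bandit approach. In *Proceedings of the AAAI Conference on Artificial Intelligence*, volume 33.
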